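# Random states have nearly maximal block-averaged negativity when few qubits are traced out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-negativity between two blocks of $L_1$ and $L_2$ qubits, with the remaining $L_3$ traced out, is averaged over the choice of blocks and maximized over states. If $L_2\ge 15L_3$, no state, pure or mixed, exceeds $\tfrac12(L_1+L_2-L_3)\log 2$ by more than $\log 2$. Sharper conclusions hold for large systems in which each block has a fixed fraction, less than one half, of the qubits. If $L_2/L_3$ tends to a limit above 15, Haar random states are then asymptotically within $\log(3\pi/8)\approx0.164$ of the optimum. If more than a quarter of the qubits are traced out, random states of definite particle number exceed the Haar value by an amount linear in the system size, for every choice of blocks. For states with random phases, and with the first block held fixed, the boundary between the two behaviours is exactly $L_2=3L_3$. For general states the exact boundary is left open.

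## I. Introduction

Random pure states are the usual benchmark for strong entanglement. For a system divided into two parts the reason is simple: the average entropy of the smaller part is within half a unit of the largest value that its dimension allows [1]. Once a third part is discarded, the entanglement of the other two can lie far below the dimensional limit. It is then no longer clear that random states are a good choice, since a specially designed state might retain much more.

Let $L$ qubits be divided into blocks 1, 2 and 3, containing $L_j$ qubits and having dimensions $N_j=2^{L_j}$. Tracing out block 3 leaves a state $\rho_{12}$. Its log-negativity [2] is
$$E_{LN}=\log\|\rho_{12}^{T_2}\|_1 ,$$
where $T_2$ is transposition on block 2 and $\|\cdot\|_r$ is the Schatten norm. Logarithms are natural. Bhosale, Tomsovic and Lakshminarayan [3] modelled the partial transpose of a Haar random state by a shifted Gaussian matrix. Well inside the entangled phase they obtained
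$$E_{LN}\approx E_0+\log\frac{8}{3\pi},\qquad E_0=\frac12\log\frac{N_1N_2}{N_3}. \tag{1}$$
This is asymptotically exact in the regime
$$L\to\infty,\qquad L_j/L\to\ell_j<\tfrac12\quad(j=1,2,3). \tag{2}$$
The dimensional limit $\log\min(N_1,N_2)$ exceeds $E_0$ there by an amount linear in $L$.

The present paper asks how far Eq. (1) can be improved by a different state. For one prescribed choice of blocks, Bell pairs reach the dimensional limit. A random state, however, achieves Eq. (1) for all choices at once, so the comparison is made after averaging over the choice. An overline denotes the average with block 1 fixed and block 3 chosen uniformly among the other
$$n=L_2+L_3$$
qubits. An upper bound on this average also bounds the average over all three blocks.

Besides arbitrary states, *random-phase states* are considered. Their amplitudes in the computational basis have arbitrary moduli and, given the moduli, independent uniform phases. Haar states belong to this class, as do random states of definite particle number [4]. Table I collects the conclusions of Theorems 1–3 below.

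**TABLE I.** Comparison with Haar states in the regime (2). "Optimal" means within $\log(3\pi/8)+o(1)$ of the largest average log-negativity in the class. "Beaten" means by an amount linear in $L$.

| Class of states | Blocks varied | Haar optimal if | Haar beaten if |
|---|---|---|---|
| all | 2, 3 | $\ell_2>15\ell_3$ | $\ell_2<3\ell_3$ |
| random-phase | 2, 3 | $\ell_2>3\ell_3$ | $\ell_2<3\ell_3$ |
| all | 1, 2, 3 | $\max(\ell_1,\ell_2)>15\ell_3$ | $\ell_3>1/4$ |
| random-phase | 1, 2, 3 | $\max(\ell_1,\ell_2)>3\ell_3$ | $\ell_3>1/4$ |

Earlier work has mostly computed the negativity of given ensembles. The semicircle law for the partial transpose was proved by Aubrun [5], moment formulas appear in [6], and the phase diagram of Haar states was derived in [7]. Hejazi and Shapourian [8] treated symmetry sectors diagrammatically. Vardhan *et al.* [9] found, within an equilibrium approximation, that states at finite temperature can have extensive negativity where Haar states do not. Enhancement by a conservation law is therefore a known phenomenon. Theorem 3 adds a rigorous bound that is uniform in the blocks and has a threshold matching Theorem 2.

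The main contribution here is the upper bounds, for which no extensive improvement on the dimensional limit appears to have been known. The monogamy of squared negativity [10] concerns disjoint partners of block 1, whereas the different choices of block 2 overlap heavily. The closest results concern the erasure channel: its capacity [11], the exponential strong converse [12,13], and second-order asymptotics [14]. These limit the entanglement that can be decoded from block 2. The log-negativity is an upper bound on that entanglement and can be much larger, so they do not directly control it.

Section II recalls the Haar value, states the upper bounds, and reduces them to one inequality for classical probability distributions. Section III proves that inequality. Section IV gives the states that beat Haar states. Two calculations are placed in the appendices.

## II. The partial transpose averaged over blocks

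### A. On the negativity of random states

The following form of the semicircle law is needed. It is essentially known [5–7], and a proof is included in Appendix A.

**Lemma 1.** *Let $d_1d_2/d_3$, $d_2d_3/d_1$ and $d_3d_1/d_2$ tend to infinity, and put $d=d_1d_2$. Let $G:\mathbb C^{d_3}\to\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ have independent standard complex Gaussian entries. For every $\delta>0$, eventually*
$$\Pr\left[\,\left|\frac{\|(GG^\dagger)^{T_2}\|_1}{d^{3/2}d_3^{1/2}}-\frac8{3\pi}\right|>\delta\right]\le 3e^{-d}.$$

A Haar state is a standard Gaussian vector divided by its norm, and the squared norm is $(1+o(1))2^L$ in probability. There are at most $3^L$ choices of blocks. Hence, in the regime (2) and with probability tending to one, Eq. (1) holds up to $o(1)$ for all choices simultaneously.

### B. Upper bounds

**Theorem 1.** *Let $L_2\ge15L_3$. Every state of $L$ qubits, pure or mixed, satisfies*
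$$\overline{\|\rho_{12}^{T_2}\|_1}\le\frac1{1-\epsilon_1}\sqrt{\frac{N_1N_2}{N_3}},\qquad 
\epsilon_1=\min\Big\{\tfrac12,\ e^{-9(L_2-15L_3)^2/(128n)}\Big\}. \tag{3}$$

**Theorem 2.** *Let $L_2\ge3L_3$. Every random-phase state satisfies*
$$\Big\langle\overline{\|\rho_{12}^{T_2}\|_1}\Big\rangle\le1+\frac1{1-\epsilon_2}\sqrt{\frac{N_1N_2}{N_3}},\qquad 
\epsilon_2=\min\Big\{\tfrac12,\ e^{-(L_2-3L_3)^2/(8n)}\Big\}, \tag{4}$$
*where the angular brackets denote the average over the phases.*

By concavity of the logarithm, Theorem 1 gives
$$\overline{E_{LN}}\le E_0-\log(1-\epsilon_1)\le E_0+\log2 .$$
By Markov's inequality, at most a fraction $2e^{-t}$ of the choices have $E_{LN}\ge E_0+t$. In the regime (2), the two theorems bound the average log-negativity by $E_0+o(1)$ when $\ell_2>15\ell_3$ and $\ell_2>3\ell_3$, respectively. Blocks 1 and 2 may be interchanged, so this gives the third column of Table I.

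The theorems place no restriction on $L_1$, and in this generality the limiting constant 1 in Eq. (3) cannot be lowered. If $L_1=n$ and block 1 is maximally entangled with the other qubits, then every choice has $\|\rho_{12}^{T_2}\|_1=N_2=\sqrt{N_1N_2/N_3}$.

### C. Reduction to a classical problem

Partial transposition preserves the second moment, so a pure state obeys $\|\rho_{12}^{T_2}\|_1\le(N_1N_2\,\mathrm{tr}\rho_3^2)^{1/2}$. This has the desired size only if block 3 is close to maximally mixed. The idea of the proof is that a bias visible in a small random block is also visible in a larger one, where it lowers the negativity by at least as much. The bias in block 2 is exploited through a weighted Hilbert–Schmidt bound of the kind used by Renner [15].

**Lemma 2.** *For any operator $O$ on blocks 1 and 2, and any positive definite $S$ on block 2,*
$$\|O^{T_2}\|_1\le\sqrt{N_1}\,\|S\|_2\,\|S^{-1/2}OS^{-1/2}\|_2 .$$

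*Proof.* With $O'=S^{-1/2}OS^{-1/2}$ one has $O^{T_2}=(S^T)^{1/2}O'^{\,T_2}(S^T)^{1/2}$. Apply Hölder's inequality with exponents $4,2,4$. Then use $\|I\otimes (S^T)^{1/2}\|_4^2=\sqrt{N_1}\|S\|_2$ and $\|O'^{\,T_2}\|_2=\|O'\|_2$. ∎

The classical counterpart of this bound is as follows. Let $\Omega$ be an alphabet of $m$ letters. Write $\mathbb E_0$ for the uniform average over $x\in\Omega^n$, and $\|h\|=(\mathbb E_0h^2)^{1/2}$. A *density* is a function $f\ge0$ with $\mathbb E_0f=1$. For $D\subseteq\{1,\dots,n\}$ define
$$q_f(D)=\inf_s\ \|s\|\,\big\|\mathbb E_0(f/s\mid x_D)\big\|, \tag{5}$$
where $s$ runs over the strictly positive functions of the letters outside $D$.

**Proposition.** *Let $(m,p)=(2,\tfrac14)$ or $(4,\tfrac3{16})$, and let $0\le k\le pn$ be an integer. For every density $f$, the average of $q_f(D)$ over all sets of size $k$ is at most $1/(1-\epsilon)$, where $\epsilon=\min\{\tfrac12,e^{-2(pn-k)^2/n}\}$.*

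The Proposition is proved in Sec. III. Both theorems are now deduced from it.

#### 1. Random phases: proof of Theorem 2

Let $w(a,x)$ be the squared moduli, where $a$ labels the basis of block 1 and $x\in\{0,1\}^n$. Put $f(x)=2^n\sum_aw(a,x)$. Fix the set $C$ of traced qubits and write $x=(y,z)$ with $z=x_C$.

The diagonal part of $\rho_{12}$ is unchanged by $T_2$ and has trace norm 1. Let $O$ be the off-diagonal part. Averaging over the phases removes the cross terms with $z\ne z'$, so for $(a,y)\neq(a',y')$,
$$\big\langle|O_{ay,a'y'}|^2\big\rangle=\sum_zw(a,y,z)\,w(a',y',z).$$
Take $S$ diagonal with entries $s(y)>0$. Then $\|S\|_2^2=N_2\|s\|^2$ and
$$\big\langle\|S^{-1/2}OS^{-1/2}\|_2^2\big\rangle\le\sum_z\Big(\sum_{a,y}\frac{w(a,y,z)}{s(y)}\Big)^2=\frac1{N_3}\big\|\mathbb E_0(f/s\mid x_C)\big\|^2 .$$
Lemma 2, the Cauchy–Schwarz inequality and the infimum over $s$ give
$$\big\langle\|\rho_{12}^{T_2}\|_1\big\rangle\le1+\sqrt{N_1N_2/N_3}\ q_f(C).$$
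The Proposition with $m=2$ and $k=L_3$ yields Eq. (4). ∎

#### 2. Arbitrary states: proof of Theorem 1

By convexity of the trace norm it suffices to treat a pure state $|\psi\rangle$. A classical distribution is obtained by applying the tetrahedral measurement [16] to each of the $n$ qubits outside block 1.

Let $\mathbf v_1,\dots,\mathbf v_4$ be the unit vectors to the vertices of a regular tetrahedron. Their mean is zero, and the mean of $\mathbf v\mathbf v^T$ is $I/3$. For $x\in\{1,2,3,4\}^n$ put
$$M_x=\bigotimes_{i}(I+\mathbf v_{x_i}\!\cdot\boldsymbol\sigma),\qquad f(x)=\langle\psi|M_x|\psi\rangle,$$
where $\boldsymbol\sigma$ is the vector of Pauli matrices. Since $M_x\ge0$ and $\mathbb E_0M_x=I$, the function $f$ is a density. The product restricted to a set $D$ is written $M_{x_D}$.

Choose the traced set in two steps. First choose a uniform set $D$ of $3L_3$ qubits, and then a uniform subset $C\subseteq D$ of $L_3$ qubits. Fix $D$ and a positive function $s(x_{D^c})$, and define
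$$R=\mathbb E_0\big[M_{x_{D^c}}/s\big],\qquad|\phi\rangle=R^{1/2}|\psi\rangle,\qquad S=R^{-1}\otimes I_{D\setminus C}.$$
The operator $R$ is positive definite and acts on $D^c$, and $S$ acts on block 2. The vector $\phi$ does not depend on $C$.

If $e$ is a unit eigenvector of $R$ with eigenvalue $\lambda$, then $\langle e|M_{x_{D^c}}|e\rangle$ is a density. Jensen's inequality therefore gives
$$\lambda^{-2}\le\mathbb E_0\big[\langle e|M_{x_{D^c}}|e\rangle\, s^2\big].$$
Summing over an eigenbasis, with $\mathrm{tr}M_{x_{D^c}}=2^{|D^c|}$, shows that $\|S\|_2^2\le N_2\|s\|^2$.

The operator $S^{-1/2}\rho_{12}S^{-1/2}$ is the reduction of $|\phi\rangle\langle\phi|$ to blocks 1 and 2. It has the same Hilbert–Schmidt norm as the complementary reduction $\phi_C$. Lemma 2 now reads
$$\|\rho_{12}^{T_2}\|_1\le\sqrt{N_1N_2}\,\|s\|\,\|\phi_C\|_2. \tag{6}$$

Expansion in Pauli strings $P$ gives
$$N_3\|\phi_C\|_2^2=\sum_{\mathrm{supp}P\subseteq C}\langle\phi|P|\phi\rangle^2 .$$
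A given set of $j$ qubits of $D$ lies in $C$ with probability $\binom{L_3}{j}/\binom{3L_3}{j}\le3^{-j}$. The average of $N_3\|\phi_C\|_2^2$ over $C\subseteq D$ is thus at most
$$\sum_{\mathrm{supp}P\subseteq D}3^{-|\mathrm{supp}P|}\langle\phi|P|\phi\rangle^2
=\mathbb E_0\langle\phi|M_{x_D}|\phi\rangle^2
=\big\|\mathbb E_0(f/s\mid x_D)\big\|^2. \tag{7}$$
The first equality is the standard second-moment identity for this measurement. It holds because the constant function and the three components of $\mathbf v_x$ are orthogonal, with squared norms $1,\frac13,\frac13,\frac13$. The second follows from $\langle\phi|M_{x_D}|\phi\rangle=\langle\psi|R\otimes M_{x_D}|\psi\rangle$ and the definition of $R$.

Combine Eqs. (6) and (7) by the Cauchy–Schwarz inequality, and take the infimum over $s$. For fixed $D$, the average of $\|\rho_{12}^{T_2}\|_1$ over $C\subseteq D$ is then at most $\sqrt{N_1N_2/N_3}\,q_f(D)$. The Proposition with $m=4$ and $k=3L_3$ yields Eq. (3). ∎

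## III. The classical inequality

The Proposition will follow from an entropy inequality in which the set $D$ may be correlated with the word $x$. The argument uses the telescoping sum of Csiszár and Körner [17] and a change of measure in the spirit of Tyagi and Watanabe [18]. The values of $m$ and $p$ enter only through the next statement, proved in Appendix B.

**Lemma 3.** *For $(m,p)=(2,\tfrac14)$ or $(4,\tfrac3{16})$, every density $g$ on $\Omega$ satisfies*
$$(1-p)\big(\mathbb E_0g^{2/3}\big)^3+p\,\mathbb E_0g^2\le1. \tag{8}$$

This is a hypercontractive inequality for an erasure channel. The binary erasure channel was studied from this point of view by Nair and Wang [19].

### A. An entropy inequality for correlated erasures

Let $X\in\Omega^n$ and $\eta\in\{0,1\}^n$ have any joint distribution. Regard $\eta$ as the indicator of $D$, and define two complementary views of $X$:
$$(Z_i,Y_i)=\begin{cases}(X_i,*)&\eta_i=1,\\(*,X_i)&\eta_i=0.\end{cases}$$
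The *reference* distribution has $X$ uniform and, independently, each $\eta_i$ equal to 1 with probability $p$. The symbol $\mathbb E_0$ now denotes the reference average, and $\mathbb E$ the actual one.

Let $\Delta(V)$ be the relative entropy of the actual law of $V$ with respect to its reference law. Let $\Delta(V|U)$ be the mean relative entropy of the conditional law of $V$ given $U$, with respect to the same reference law. For product references these quantities obey the chain rule. By convexity, further conditioning can only increase them.

**Lemma 4.** *For $(m,p)$ as in Lemma 3,*
$$\Delta(Z)-\Delta(Y)\le2\,\Delta(\eta|X). \tag{9}$$

*Proof.* First let $n=1$. It will be shown that
$$\Delta(Z)\le\tfrac12\Delta(X)+\tfrac32\Delta(\eta|X),\qquad
\tfrac12\Delta(X)\le\Delta(Y)+\tfrac12\Delta(\eta|X). \tag{10}$$
Let $g$, $\zeta$ and $J$ be the densities of $X$, $Z$ and $(X,\eta)$ with respect to their references. Then $\mathbb E\log J=\Delta(X)+\Delta(\eta|X)$. Whenever $H\ge0$ and $\mathbb E_0H\le1$, Jensen's inequality gives $\mathbb E\log(H/J)\le0$, that is,
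$$\mathbb E\log H\le\Delta(X)+\Delta(\eta|X). \tag{11}$$

For the first inequality take $H=\zeta(Z)^{2/3}g(X)^{2/3}$. Hölder's inequality gives
$$\mathbb E_0H\le(\mathbb E_0\zeta)^{2/3}\Big(\mathbb E_0\big[\mathbb E_0(g^{2/3}\mid Z)^3\big]\Big)^{1/3}\le1,$$
because the last expectation is the left side of Eq. (8). Since $\mathbb E\log H=\frac23\Delta(Z)+\frac23\Delta(X)$, Eq. (11) is the required inequality.

For the second put $h(Y)=\mathbb E_0(g^2\mid Y)^{1/3}$. Concavity of the cube root and Eq. (8) give
$$\mathbb E_0h=p\,(\mathbb E_0g^2)^{1/3}+(1-p)\,\mathbb E_0g^{2/3}\le1 .$$
Hence $\mathbb E\log h\le\Delta(Y)$, again by Jensen's inequality. Take $H=g^2/h^2$, with $0/0=0$, for which $\mathbb E_0H=\mathbb E_0h\le1$. Equation (11) gives $2\Delta(X)-2\Delta(Y)\le\Delta(X)+\Delta(\eta|X)$. This proves Eq. (10).

For general $n$, let $\eta'$ be a conditionally independent copy of $\eta$ given $X$. Form $Y'$ from $(X,\eta')$, so that $\Delta(Y')=\Delta(Y)$. Put $U_i=(Z_{<i},Y'_{>i})$. Replacing the letters of $Y'$ by those of $Z$ one at a time and using the chain rule gives
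$$\Delta(Z)-\Delta(Y')=\sum_{i=1}^n\big[\Delta(Z_i|U_i)-\Delta(Y_i'|U_i)\big].$$
Conditionally on $U_i$, apply the first inequality of Eq. (10) to $(X_i,\eta_i)$ and the second to $(X_i,\eta_i')$. The terms $\frac12\Delta(X_i|U_i)$ cancel, so the $i$th summand is at most
$$\tfrac32\Delta(\eta_i|X_i,U_i)+\tfrac12\Delta(\eta_i'|X_i,U_i).$$
The pair $(X_i,U_i)$ is a function of $(X,\eta_{<i},\eta')$. By conditional independence,
$$\Delta(\eta_i|X_i,U_i)\le\Delta(\eta_i|X,\eta_{<i},\eta')=\Delta(\eta_i|X,\eta_{<i}).$$
In the same way, $\Delta(\eta'_i|X_i,U_i)\le\Delta(\eta'_i|X,\eta'_{>i})$. Each of these two bounds sums over $i$ to $\Delta(\eta|X)$, which proves Eq. (9). ∎

### B. Proof of the Proposition

Let $\beta(D)=p^{|D|}(1-p)^{n-|D|}$. The main step is to show that
$$\Lambda:=\sum_D\beta(D)\,q_f(D)\le1. \tag{12}$$
The quantity $q_f$ is increasing and homogeneous of degree one in $f$. Replacing $f$ by $(f+\delta)/(1+\delta)$ and letting $\delta\to0$, one may therefore assume $f>0$.

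The expression in Eq. (5) is invariant under rescaling $s$. On the sphere $\|s\|=1$ it diverges when any value of $s$ tends to zero. It thus has a positive minimizer $s_D$ with $\|s_D\|=1$. Put
$$t_D=\frac{\mathbb E_0(f/s_D\mid x_D)}{q_f(D)},\qquad \mu_D=\frac{f\,t_D}{s_D\,q_f(D)} .$$
Then $\|t_D\|=1$ and $\mathbb E_0(\mu_D\mid x_D)=t_D^2$, so $\mu_D$ is a density.

Now replace $s_D$ by $s_De^{\theta u}$, for any real function $u(x_{D^c})$. At $\theta=0$ the logarithmic derivative of the expression in Eq. (5) is $\mathbb E_0(s_D^2u)-\mathbb E_0(\mu_Du)$, and it must vanish. Hence $\mathbb E_0(\mu_D\mid x_{D^c})=s_D^2$.

Choose $D$ with probability $\beta(D)q_f(D)/\Lambda$, and then choose $X$ with density $\mu_D$. With respect to their references, $(X,\eta)$, $Z$ and $Y$ have the densities
$$\frac{f\,t_D}{\Lambda\,s_D},\qquad\frac{q_f(D)}{\Lambda}\,t_D^2,\qquad\frac{q_f(D)}{\Lambda}\,s_D^2 .$$
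It follows that
$$\Delta(X)+\Delta(\eta|X)=\mathbb E\log f+\tfrac12\big[\Delta(Z)-\Delta(Y)\big]-\log\Lambda .$$
Since $f$ is a density, $\mathbb E\log f\le\Delta(X)$. Lemma 4 now gives $\log\Lambda\le0$, which is Eq. (12).

It remains to fix the size of the set. If $D\subseteq D'$, any $s$ admissible for $D'$ is admissible for $D$, and conditional expectation contracts the norm. Thus $q_f(D)\le q_f(D')$, and the average $q_k$ over sets of size $k$ is nondecreasing in $k$. Equation (12) implies
$$q_k\,\Pr[\mathrm{Bin}(n,p)\ge k]\le1 .$$
For an integer $k\le pn$, the complementary probability is at most $\frac12$, because a binomial median is at least $\lfloor pn\rfloor$ [20]. It is also at most $e^{-2(pn-k)^2/n}$, by Hoeffding's inequality. ∎

## IV. Entanglement in states of definite particle number

Some restriction on $L_3$ is necessary in Theorems 1 and 2. Suppose that the number of ones in the computational basis is fixed slightly below half filling. There are then rare sectors in which the traced qubits carry more than their share of the polarization, and so act as a smaller environment. Beyond a threshold, the gain in negativity outweighs the rarity of these sectors.

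**Theorem 3.** *Assume the regime (2). In each of the following cases there are a constant $c>0$ and a random-phase ensemble for which, with probability tending to one, $E_{LN}\ge E_0+cL$ for all the indicated choices simultaneously.*

*(a) $\ell_2<3\ell_3$, block 1 is fixed, and blocks 2 and 3 are chosen in any way.*

*(b) $\ell_3>1/4$, and all three blocks are chosen in any way.*

*Proof.* Call blocks 2 and 3 *movable* in case (a), and all three blocks movable in case (b). Let $K$ be the number of movable qubits and put $r=\lim L_3/K$. In both cases the hypothesis says that $r>1/4$.

Fix a small $\varepsilon>0$, and put $m_1=m_2=\varepsilon$ and $m_3=3\varepsilon$. For each movable block set
$$\nu_j=\lfloor L_j(1-m_j)/2\rfloor,\qquad d_j=\binom{L_j}{\nu_j}.$$
In case (a) set $d_1=N_1$. Let $\nu$ be the sum of the $\nu_j$ over the movable blocks.

Consider the span of the basis states that have exactly $\nu$ ones among the movable qubits. Its dimension is $\mathcal D=2^{L-K}\binom K\nu$. Take $|\psi\rangle=g/|g|$, with $g$ a standard complex Gaussian vector in this subspace. This is a random-phase state, and its definition does not depend on the choice of movable blocks.

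For a given choice, let $\Pi$ project each movable block $j\in\{1,2\}$ onto the strings with $\nu_j$ ones. Block 3 is then forced to contain $\nu_3$ ones. Hence
$$\Pi\rho_{12}\Pi=GG^\dagger/|g|^2,$$
where $G$ is a standard Gaussian matrix of size $d_1d_2\times d_3$. The projector $\Pi$ is a product of diagonal projectors, so compression by it commutes with $T_2$. Compression also cannot increase the trace norm.

For small $\varepsilon$, the strict inequalities in (2) make all three ratios in Lemma 1 grow exponentially. A union bound over at most $3^L$ choices therefore applies. Moreover $|g|^2\le2\mathcal D$ with probability tending to one. Thus, with probability tending to one, every choice satisfies
$$\|\rho_{12}^{T_2}\|_1\ge\frac{(d_1d_2)^{3/2}d_3^{1/2}}{4\mathcal D}. \tag{13}$$

Stirling's formula gives $\log d_j=L_j[\log2-\varphi(m_j)]+o(L)$ for the movable blocks, where
$$\varphi(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]=\tfrac12u^2+O(u^4).$$
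The overall polarization $1-2\nu/K$ tends to $(1+2r)\varepsilon$, so
$$\log\mathcal D=L\log2-K\varphi\big((1+2r)\varepsilon\big)+o(L).$$
Equation (13) becomes $E_{LN}\ge E_0+K\kappa+o(L)$, with
$$\begin{aligned}\kappa&=\varphi\big((1+2r)\varepsilon\big)-\tfrac32(1-r)\varphi(\varepsilon)-\tfrac r2\varphi(3\varepsilon)\\
&=\tfrac14(1+2r)(4r-1)\,\varepsilon^2+O(\varepsilon^4).\end{aligned}$$
This is positive for $r>1/4$ and small $\varepsilon$. ∎

Part (a) shows that the ratio 3 in Theorem 2 is best possible. It also shows that the ratio 15 in Theorem 1 cannot be lowered below 3.

## V. Summary and conclusions

The value $\sqrt{N_1N_2/N_3}$, found in [3] as the typical size of the trace norm of the partial transpose, has been shown to limit the block average of that norm for every state when $L_2\ge15L_3$, up to a factor of at most 2. In the regime (2) with $\ell_2>15\ell_3$, the most that can be gained over a Haar state is asymptotically the semicircle factor $3\pi/8$. When more than a quarter of the qubits are traced out in that regime, fixing the particle number gains an exponentially large factor. For random-phase states with block 1 fixed, the two behaviours meet at $\ell_2=3\ell_3$.

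Two questions are not settled. The first is the exact threshold for arbitrary states. With block 1 fixed, the critical value of $\ell_2/\ell_3$ lies between 3 and 15. Most of the gap arises from the factor 3 in Eq. (7), which is the cost of measuring each qubit separately. With all blocks varied and $\ell_1=\ell_2$, the range $1/31\le\ell_3\le1/4$ is undecided. The second question is whether the constant $8/(3\pi)$ is itself optimal in the regime (2) when few qubits are traced out.

## Appendix A: Evaluation of the trace norm for a Gaussian matrix

This appendix proves Lemma 1. Put $W=(GG^\dagger-d_3I)^{T_2}$. Let $\gamma$ be the cycle $(1\,2\cdots k)$, and let $\#\sigma$ denote the number of cycles of a permutation $\sigma$. Wick's formula gives
$$\langle\mathrm{tr}\,W^k\rangle=\sum_\sigma d_1^{\#(\gamma\sigma)}\,d_2^{\#(\gamma^{-1}\sigma)}\,d_3^{\#\sigma}.$$
Because the mean has been subtracted, the sum runs over the $\sigma\in S_k$ without fixed points.

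Write $d_1=ab$, $d_2=ac$ and $d_3=bc$. The hypothesis says that $a,b,c\to\infty$. After division by $d(dd_3)^{k/2}$, the term belonging to $\sigma$ is
$$a^{\#(\gamma\sigma)+\#(\gamma^{-1}\sigma)-k-2}\ \ b^{\#(\gamma\sigma)+\#\sigma-k-1}\ \ c^{\#(\gamma^{-1}\sigma)+\#\sigma-k-1}.$$
All three exponents are nonpositive, by the inequality $\#\pi+\#\pi'\le k+\#(\pi\pi'^{-1})$.

The exponent of $c$ vanishes exactly when the cycles of $\sigma$ are noncrossing and increasing [21]. The exponent of $b$ vanishes exactly when the same holds for $\sigma^{-1}$. Both vanish precisely for noncrossing pairings, and then the exponent of $a$ vanishes too. The mean moments of $W/\sqrt{dd_3}$ therefore converge to those of the semicircle law of unit variance, whose mean absolute value is $8/(3\pi)$. Since $\|d_3I\|_1=o(d^{3/2}d_3^{1/2})$, the function $F(G)=\|(GG^\dagger)^{T_2}\|_1$ satisfies
$$\langle F\rangle=\Big(\frac8{3\pi}+o(1)\Big)d^{3/2}d_3^{1/2}.$$

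Two standard Gaussian estimates [22] control the fluctuations. First, a 1-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2}$. Second, $\langle\|G\|_\infty\rangle\le\sqrt2(\sqrt d+\sqrt{d_3})\le3\sqrt d$ once $d_3\le d$. The convex set $\mathcal K=\{\|G\|_\infty\le4\sqrt d\}$ thus has probability at least $1-e^{-d}$. On this set,
$$|F(G)-F(G')|\le\sqrt d\,\|GG^\dagger-G'G'^\dagger\|_2\le8d\,\|G-G'\|_2 .$$

Let $\tilde F$ be the composition of $F$ with the nearest-point projection onto $\mathcal K$. It is $8d$-Lipschitz everywhere. Both $F$ and $\tilde F$ are at most $\sqrt d\,\|G\|_2^2$, and they agree on $\mathcal K$, so $\langle F-\tilde F\rangle\to0$. Finally, $\tilde F$ deviates from its mean by $\frac12\delta\,d^{3/2}d_3^{1/2}$ with probability at most $2e^{-\delta^2dd_3/256}$. This is eventually below $2e^{-d}$, because $d_3\to\infty$. ∎

## Appendix B: Regarding the one-letter inequality

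This appendix proves Lemma 3. With $y=g^{1/3}$, Eq. (8) is equivalent to the homogeneous inequality
$$(\mathbb E_0y^3)^2-(1-p)(\mathbb E_0y^2)^3-p\,\mathbb E_0y^6\ge0,\qquad y\ge0. \tag{B1}$$

**Case $m=2$, $p=1/4$.** By symmetry and homogeneity take $y=(x,1)$. The left side of Eq. (B1), multiplied by 32, is
$$x^6-9x^4+16x^3-9x^2+1=(x-1)^4(x^2+4x+1)\ge0 .$$

**Case $m=4$, $p=3/16$.** Let $g$ maximize the left side of Eq. (8). No value of $g$ is zero, since moving a mass $\delta$ onto an empty letter gains order $\delta^{2/3}$ and loses only order $\delta$. The Lagrange condition says that $Ag^{-1/3}+Bg$ is constant on $\Omega$, for some $A,B>0$. This expression is strictly convex in $g$, so $g$ takes at most two values.

It therefore suffices to check $y=(x,1,1,1)$ and $y=(x,x,1,1)$ with $x>0$. The left side of Eq. (B1), multiplied by 1024, is
$$64\Big(\sum y_i^3\Big)^2-13\Big(\sum y_i^2\Big)^3-48\sum y_i^6 .$$
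In the two cases this equals, respectively,
$$3(x^6-39x^4+128x^3-117x^2+27)=3(x-1)^2(x-3)^2(x^2+8x+3),$$
$$8(7x^6-39x^4+64x^3-39x^2+7)=8(x-1)^2(7x^4+14x^3-18x^2+14x+7).$$
Both are nonnegative, the second because $14(x^3+x)\ge28x^2$. ∎
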